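# How Little Can Direction Help? The Minimal Coefficient Budget of Undirected Filters on Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graded hierarchy of height $H$, a polynomial in the strict directed walk computes depth from a root marker with monomial coefficient norm $H$. On the complete binary tree, the undirected walk is known to need norm $2^{\Omega(H)}$. We ask how small the undirected cost can be when the hierarchy is chosen in its favor, and we determine the answer for bounded degree. With one root, the least norm that approximates depth to uniform error $1/4$ is $\exp(\Theta(\sqrt H))$. Every such hierarchy therefore separates the two walks superpolynomially, but some do not separate them exponentially. With at most $r$ roots, the logarithm of the least norm is
$$\Theta\Big(\log H+\frac{H^{4/3}}{(\sqrt H+\log r)^{5/3}}\Big).$$
A polynomial norm is thus possible exactly when $\log r=\Omega(H^{4/5}/\log^{3/5}H)$. The lower bound holds for filters of any degree. It comes from an inequality, valid on every undirected graph, that makes cheap filters nearly harmonic far from their input. The upper bound builds a simple unweighted hierarchy, level by level, around a prescribed solution of the heat equation.

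## 1 Introduction

Spectral graph networks usually discard edge orientation before they filter. *When Does Direction Help?* (Anonymous, 2026) measures the resulting loss by a coefficient budget: the $\ell^1$ norm of the coefficients a polynomial filter needs to turn a root marker into depth. That paper shows that the budget of the strict directed walk is at most the height $H$. It also shows that the undirected budget on the complete binary tree is at least $2^H/6$, because the marker is diluted over $2^H$ leaves.

The directed bound covers hierarchies with many parents and many roots, while the undirected bound covers one family of trees. Dilution says little about a thin hierarchy. Moreover, when nodes have more parents than children, the undirected walk drifts toward the roots, much as the directed walk does. **These results leave open whether some hierarchy makes direction nearly unnecessary.**

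We answer this by minimizing the undirected budget over all graded hierarchies of bounded degree. Our contributions are:

1. **A lower bound for every hierarchy.** Far from its input, the output of a cheap undirected filter is nearly harmonic (Theorem 1). Depth is far from harmonic at a deepest node. With $r$ roots, this forces the budget $B$ to satisfy $(\log B)^3(\log rB)^5=\Omega(H^4)$ (Theorem 2).
2. **Hierarchies that attain it.** We construct matching examples for every $r$. They include single-root hierarchies with budget $\exp(O(\sqrt H))$ (Theorem 3).
3. **The minimal budget.** Together these determine the logarithm of the least budget up to constant factors (Theorem 4). They also locate the number of roots at which the superpolynomial advantage of direction can disappear (Corollary 1).

## 2 Related Work

**Coefficient budgets and over-squashing.** The task and the norm come from Anonymous (2026), whose Theorem 4 is the closest earlier result. We know of no other superpolynomial lower bound for this task, and of no earlier subexponential construction with one root. Dilution is a form of over-squashing (Alon & Yahav, 2021), and we use it only to bound the size of the graph. Bianchi (2026) relates cancellation between large filter terms to numerical error, which is one reason to care about the budget.

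**Control of networks.** Filter coefficients can be read as a control signal applied at the roots. Exponential lower bounds on control energy are known for the hardest target state (Pasqualetti et al., 2014; Olshevsky, 2016), and Klickstein et al. (2018) study how energy grows with distance from the driver. Here the target is fixed and slowly varying, and we optimize over the network. Ran-Milo et al. (2024) use high-order differences to force large parameters in real state space models. High-order differences also drive our lower bound.

**Random walks.** Our smoothing estimate combines the Chebyshev method of Carne (1985) with the optimal analyticity angle of Liskevich & Perelmuter (1995). Norris et al. (2017) bound hitting-time probabilities by choosing an $\ell^p$ exponent according to the logarithm of the volume, and we use the same device. Chiclana (2026) continues the study of how concentrated a hitting time can be.

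**Tools for the construction.** Describing a heat flow by its time course at one endpoint is the flatness method of Laroche et al. (2000). There the medium is given. We prescribe the time course and solve for the medium. Products of sinc functions with tailored decay go back to Ingham (1934), and our rounding uses error feedback as in sigma-delta quantization (Daubechies & DeVore, 2003).

## 3 Preliminaries

**Hierarchies.** Let $G$ be a finite simple DAG with edges from child to parent, and let $\mathcal R$ be its set of roots. We call $G$ a *(graded) hierarchy* if all directed paths from a node $v$ to $\mathcal R$ have the same length $d(v)$. Then $d$ is also the undirected distance to $\mathcal R$. The height is $H=\max d$. Degrees count both parents and children.

**The two walks.** The strict directed walk $U$ averages over parents and has zero rows at the roots. With the root marker $b=\mathbf 1-\mathbf 1_{\mathcal R}$, we have $d=\sum_{k<H}U^kb$ (Anonymous, 2026, Theorem 3).

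We write $M$ for the self-looped undirected walk, called $P_{\rm sym}$ in that paper. It moves to a uniformly random node of the closed neighborhood. It is reversible for $\pi(v)=\deg(v)+1$, and we put $\operatorname{vol}G=\sum_v\pi(v)$.

**Problem setting.** For $q(x)=\sum_k\gamma_kx^k$ let $\|q\|_1=\sum_k|\gamma_k|$. Fix $0<\varepsilon<1/2$ and a degree bound $\Delta$. The *undirected budget* is
$$B(G)=\inf\big\{\|q\|_1:\ \|q(M)b+c_0\mathbf 1-d\|_\infty\le\varepsilon\text{ for some }c_0\in\mathbb R\big\},$$
where $q$ has any degree and $\inf\emptyset=\infty$. Since $M\mathbf 1=\mathbf 1$, we may replace $b$ by $\mathbf 1_{\mathcal R}$. We study
$$B^*(H,r)=\inf\{B(G):\ G\text{ has height }H,\text{ degree at most }\Delta,\text{ and at most }r\text{ roots}\}.$$
The positive constants $c,C$ may change from line to line. They depend at most on $\varepsilon$ and $\Delta$.

## 4 The Minimal-Budget Theorem

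A heuristic explains the exponents. In a graph with $e^V$ nodes, the time a walk takes to travel distance $H$ is uncertain by at least about $H^2/V^{3/2}$. Cancellation with budget $e^m$ improves this resolution by a factor $m^{3/2}$. A walk can move away from a deepest node at constant speed for only about $V$ steps, and a filter that outputs depth must resolve this phase. This suggests $H^2/(Vm)^{3/2}\lesssim V$, that is, $m^3V^5\gtrsim H^4$. We prove that this condition is necessary (§4.1) and can be attained (§4.2).

### 4.1 A lower bound for every hierarchy

**Theorem 1 (Cheap filters are nearly harmonic).** *Let $G$ be any finite undirected graph, $\mathcal R$ a set of nodes, and $v$ a node at distance at least $H\ge2$ from $\mathcal R$. Suppose that $f=q(M)\mathbf 1_{\mathcal R}+c_0\mathbf 1$ changes by at most $2$ along each edge, and that $\|q\|_1\le B$ with $B\ge1$. If integers $m\le V$ satisfy $m\ge\log(2HB)$ and $V\ge\log\operatorname{vol}G$, then*
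$$|f(v)-M^2f(v)|\le C\,m^{3/4}V^{5/4}/H,$$
*where $C$ is absolute.*

*Proof sketch.* Consider the expected change of $f$ along a walk from $v$, as a function of time. Its $m$-th derivative is tiny, so it is close to a polynomial of degree less than $m$ for a time of order $\sqrt m\,H^2/V^{3/2}$. It is also $O(\sqrt{Vt})$ at time $t$. Bernstein's inequality then bounds its initial slope. See App. A.1. □

**Theorem 2 (Budget–root trade-off).** *Let $G$ have height $H\ge3$, degree at most $\Delta$, and at most $r$ roots. Then $B=B(G)$ satisfies*
$$B\ge H-1,\qquad (\log B)^3(\log rB)^5\ge cH^4 .$$

The proof (App. A.2) uses only that $d$ is the distance to $\mathcal R$. It therefore applies to shortest-path distance in every connected graph of bounded degree.

### 4.2 Hierarchies that attain the bound

**Theorem 3 (Cheap hierarchies).** *Let $\Delta\ge720/\varepsilon$. There are constants $C_1,\ell_0$ such that the following hierarchies of degree at most $\Delta$ exist.*

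(i) *For integers $\ell\ge\ell_0$, $1\le m\le\ell$ and $1\le H\le\ell^{5/4}m^{3/4}$: a hierarchy of height $H$ with at most $e^{C_1\ell}$ nodes and $B(G)\le\ell^{C_1}e^{C_1m}$.*

(ii) *For every large $H$: a hierarchy of height $H$ with one root and $B(G)\le e^{C_1\sqrt H}$.*

*Proof sketch.* We prescribe an entire function as the value of a heat flow at the deepest level. The levels built so far determine the flow on the next level. We choose the number of edges leaving each level so that, at time zero, the flow is close to the level number. The resulting walk drifts toward the roots, and its hitting time is concentrated enough to produce the flow from the roots with small coefficients. For (ii) we merge the roots with a binary tree. See App. A.3–A.5. □

### 4.3 The minimal budget

**Theorem 4 (Minimal budget).** *Fix $0<\varepsilon<1/2$ and $\Delta\ge720/\varepsilon$. For all large $H$, uniformly in $r\ge1$,*
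$$\log B^*(H,r)=\Theta\Big(\log H+\frac{H^{4/3}}{(\sqrt H+\log r)^{5/3}}\Big).$$

*Proof.* Theorem 2 gives $\log B\ge c\log H$. The second term is at most $\sqrt H$, so the lower bound holds if $\log B\ge\sqrt H$. Otherwise Theorem 2 gives $(\log B)^3(\sqrt H+\log r)^5\ge cH^4$, as required.

For the upper bound, use Theorem 3(ii) if $\log r<2C_1\sqrt H$. Otherwise put
$$\ell=\min\{H,\lfloor(\log r)/C_1\rfloor\}\ge\sqrt H,\qquad m=\lceil H^{4/3}\ell^{-5/3}\rceil\le\ell .$$
Theorem 3(i) gives a hierarchy with at most $r$ nodes and $\log B\le C_1(\log H+m)$. If $\ell=H$ then $m=1$. If not, $\ell=\Theta(\sqrt H+\log r)$. □

**Corollary 1 (How little direction can help).** *Under the assumptions of Theorem 4, $B^*(H,r)=\exp(\Theta(\sqrt H))$ for $1\le r\le e^{\sqrt H}$. Moreover, $B^*(H,r)=H^{O(1)}$ if and only if $\log r=\Omega(H^{4/5}/\log^{3/5}H)$.*

The budget of the strict directed walk is at most $H$ throughout.

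## 5 Limitations

(i) *Resource.* We treat scalar filters, the root marker and the monomial norm. Other bases, nonlinear readouts and training are not covered. (ii) *Directed operator.* The comparison is with the strict walk $U$. We do not bound the budget of the self-looped directed walk when the number of parents varies. (iii) *Best case.* Theorem 4 concerns the most favorable hierarchy. The examples are large and specially built, and a given hierarchy may cost far more. (iv) *Constants.* The lower bound needs $\varepsilon<1/2$ and bounded degree. We have not optimized the degree $720/\varepsilon$ of the construction.

## 6 Conclusion

On every bounded-degree hierarchy with one root, discarding direction raises the budget for depth from at most $H$ to at least $\exp(c\sqrt H)$. Hierarchies with multiple parents attain this order, so the exponential cost on the binary tree is not the general law. The cost can fall to a polynomial only with $\exp(H^{4/5-o(1)})$ roots, and that many suffice.

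## A Proofs

Both bounds use the following estimate.

**Lemma 1.** *Let $a_1,\dots,a_N$ be real with $\sum a_i^2\le\sigma^2$, and write $\prod_i(1+a_iz)e^{-a_iz}=\sum_j\theta_jz^j$. Then $\theta_0=1$, $\theta_1=0$, and $|\theta_j|\le R^{-j}e^{\sigma^2R^2/2}$ for every $R>0$. In particular, $|\theta_j|\le(e\sigma^2/j)^{j/2}$.*

*Proof.* We have $|(1+z)e^{-z}|^2=(1+2\operatorname{Re}z+|z|^2)e^{-2\operatorname{Re}z}\le e^{|z|^2}$. Apply Cauchy's estimate, and then take $R=\sqrt j/\sigma$. □

### A.1 Proof of Theorem 1

Constants in this subsection are absolute. Put $L=I-M^2$, which is self-adjoint on $\ell^2(\pi)$ with spectrum in $[0,1]$. We use two published results.

- **Carne–Varopoulos bound** (Carne, 1985). For $k\ge1$,
$$M^k(v,u)\le2\sqrt{\pi(u)/\pi(v)}\;e^{-\operatorname{dist}(u,v)^2/(2k)}.$$
- **Analyticity** (Liskevich & Perelmuter, 1995; see Haase et al., 2016, Theorem 1). For $1<p<\infty$, a symmetric Markov semigroup $e^{-wL}$ is a contraction on $\ell^p(\pi)$ whenever $|\arg w|\le\arccos|1-2/p|$.

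Since $\pi\ge1$, we have $\|g\|_\infty\le\|g\|_{\ell^p(\pi)}\le e^{V/p}\|g\|_\infty$ for all $g$.

**Lemma 2 (Smoothing).** *In the setting of Theorem 1, if $V\le H/200$, then for all $k\ge0$,*
$$|L^mM^k\mathbf 1_{\mathcal R}(v)|\le2H\big(C\sqrt{mV^3}/H^2\big)^m.$$

*Proof. Short times: $k\le H^2/(8V)$.* The left side vanishes unless $k+2m\ge H$, so assume $k\ge H/2$. Expand $F(x)=(1-x^2)^mx^k=\sum_ja_j\mathsf T_j(x)$ in Chebyshev polynomials, and put $\rho=H/(4k)\le1/2$.

At $x=\cos(\vartheta+i\rho)$, the number $s=|1-x^2|$ satisfies $|x|^2=1+2\sinh^2\rho-s$. Hence
$$|F(x)|\le s^me^{-ks/2}e^{k\sinh^2\rho}\le(m/k)^me^{2k\rho^2},$$
and so $|a_j|\le2(m/k)^me^{2k\rho^2-\rho j}$. The value $\mathsf T_j(M)\mathbf 1_{\mathcal R}(v)$ is zero for $j<H$ and has modulus at most $e^{V/2}$ for all $j$. Summing over $j\ge H$ gives
$$|F(M)\mathbf 1_{\mathcal R}(v)|\le\frac{16k}H\,e^{V/2-H^2/(8k)}\Big(\frac mk\Big)^m\le2He^{-H^2/(16k)}\Big(\frac mk\Big)^m\le2H\Big(\frac{6m^2}{H^2}\Big)^m.$$
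This suffices because $m\le V$.

*Long times: $k>H^2/(8V)$.* Put $\kappa=\lfloor H^2/(16V)\rfloor$, so that $\kappa\ge H^2/(32V)\ge200eV$. Since $M^k=(I-L)^\kappa M^{k-2\kappa}$, it is enough to show
$$\|L^m(I-L)^\kappa\|_{\infty\to\infty}\le(C\sqrt{mV}/\kappa)^m.\tag{1}$$

On the circle $|w-\kappa|=\eta\kappa$ with $\eta\le1/2$, we have $|\arg w|\le\vartheta:=\arcsin\eta$. Analyticity with $1/p=\sin^2(\vartheta/2)\le\eta^2$ gives $\|e^{-wL}\|_{\infty\to\infty}\le e^{V\eta^2}$. Cauchy's estimate with $\eta=\sqrt{j/(16V)}$ now yields
$$\|L^je^{-\kappa L}\|_{\infty\to\infty}\le(5\sqrt{jV}/\kappa)^j\qquad(1\le j\le4V).\tag{2}$$

Write $(1-\lambda)^\kappa=e^{-\kappa\lambda}\sum_j\theta_j\lambda^j$. Lemma 1 applies with $\sigma^2=\kappa$. By (2) and the inequality $(m+j)^{m+j}\le2^{m+j}m^mj^j$, the terms with $j<3V$ contribute to (1) at most
$$\Big(\frac{5\sqrt{2mV}}\kappa\Big)^m\sum_{j\ge0}\Big(\frac{50eV}\kappa\Big)^{j/2}\le2\Big(\frac{5\sqrt{2mV}}\kappa\Big)^m.$$
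For the remaining terms, take $R=1.2\lambda$ in Lemma 1. For $0<\lambda\le1$,
$$\lambda^me^{-\kappa\lambda}\sum_{j\ge3V}|\theta_j|\lambda^j\le6\,(1.2)^{-3V}\lambda^me^{-\kappa\lambda/4}\le6e^{-V/2}(2m/\kappa)^m.$$
This bounds their operator norm on $\ell^2(\pi)$. Their norm on $\ell^\infty$ is therefore at most $6(2m/\kappa)^m$, which proves (1). □

*Proof of Theorem 1.* Since $|Lf(v)|\le4$, we may assume $m^{3/4}V^{5/4}\le c_1H$ for a small absolute constant $c_1\le1/200$. Note that $m\ge2$. Put
$$\Phi(t)=f(v)-e^{-tL}f(v),\qquad\text{so that}\quad\Phi(0)=0,\quad\Phi'(0)=Lf(v).$$

By Carne–Varopoulos, a $k$-step walk ends at distance at least $a$ from $v$ with probability at most $2e^{V-a^2/(2k)}$. Its mean displacement is thus at most $C\sqrt{Vk}$. The operator $e^{-tL}$ runs the walk for twice a Poisson$(t)$ number of steps, so $|\Phi(t)|\le C\sqrt{Vt}$.

Next, $e^{-tL}$ is a convex combination of powers of $M$. Lemma 2 and $2HB\le e^m$ give
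$$|\Phi^{(m)}(t)|\le\big(C\sqrt{mV^3}/H^2\big)^m\qquad(t\ge0).$$
Let $p$ be the Taylor polynomial of $\Phi$ at $0$ of degree $m-1$. Then
$$|\Phi(t)-p(t)|\le(t/T)^m,\qquad T=c\sqrt m\,H^2/V^{3/2}.$$
We have $T\ge1$ if $c_1$ is small enough, and hence $|p(t)|\le C\sqrt{Vt}$ on $[0,T]$.

So $s\mapsto p(s^2)/s$ is a polynomial of degree less than $2m$, bounded by $C\sqrt V$ on $[-\sqrt T,\sqrt T]$. Its derivative at $0$ is $Lf(v)$. Bernstein's inequality at the midpoint of the interval gives
$$|Lf(v)|\le Cm\sqrt{V/T}\le Cm^{3/4}V^{5/4}/H.\qquad\square$$

### A.2 Proof of Theorem 2

Let $f=q(M)\mathbf 1_{\mathcal R}+c_0\mathbf 1$ satisfy $\|f-d\|_\infty\le\varepsilon$. It suffices to prove the bounds for $B=\|q\|_1$. Each $M^k\mathbf 1_{\mathcal R}$ takes values in $[0,1]$, so $B\ge\max f-\min f\ge H-1$.

Let $G$ have $n$ nodes. At each non-root, $f$ exceeds its value at a parent by at least $1-2\varepsilon$. Since $M$ is a contraction on $\ell^1(\pi)$,
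$$(1-2\varepsilon)(n-r)\le\sum_{\text{edges }uu'}|f(u)-f(u')|\le\sum_u\pi(u)|f(u)-c_0|\le(\Delta+1)rB.$$
Hence $\operatorname{vol}G\le CrB$.

Let $v$ maximize $f$. Then $d(v)=H$, because $\varepsilon<1/2$. For a parent $u$ of $v$,
$$f(v)-M^2f(v)\ge M(v,v)M(v,u)\,(f(v)-f(u))\ge\frac{1-2\varepsilon}{(\Delta+1)^2}.$$
The function $f$ changes by at most $1+2\varepsilon\le2$ along each edge. Apply Theorem 1 with $m=\lceil\log(2HB)\rceil\le C\log B$ and $V=\max\{m,\lceil\log\operatorname{vol}G\rceil\}\le C\log(rB)$. It gives $m^3V^5\ge cH^4$. □

### A.3 The drift profile

Fix $m\le\ell$ as in Theorem 3(i). Let $A\ge1$ be a large absolute constant, to be chosen in App. A.4, and let $\ell$ be large in terms of $A$. Until $A$ is fixed, $c$ and $C$ are absolute and independent of $A$. For $t\ge0$ define
$$\beta=A\ell^{-1/4}m^{-3/4},\qquad\omega(t)=\beta+\frac\ell{\ell+t}+\frac A{(\ell+t)^{1/3}},\qquad\rho(t)=\frac{A\sqrt{\ell+t}}{\omega(t)}.$$

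**Lemma 3.** *There is an entire function $h$, real on $\mathbb R$, with $h(0)=1/2$, such that for all $t\ge0$ and $w\in\mathbb C$:*

(a) $c\,\omega(t)\le h(t)\le1/2$;

(b) $|h(w)|\le\exp\big(12|\operatorname{Im}\sqrt{w/\ell}|\big)$;

(c) $|h(t+w)|\le C\omega(t)\exp\big(C|w|^2/\rho(t)^2\big)$.

*Proof.* Let $\operatorname{sinc}z=(\sin z)/z$ and $a_i=\ell^{-1/4}i^{-3/4}$, so that $\sum_{i\le\ell}a_i\le4$. The function
$$K(\zeta)=\operatorname{sinc}^4(\sqrt\zeta)\prod_{i=1}^\ell\operatorname{sinc}^2(a_i\sqrt\zeta)$$
is entire. It satisfies $0\le K\le1=K(0)$ on $[0,\infty)$. Also $K\ge e^{-12}$ on $[0,1]$, since $\operatorname{sinc}u\ge e^{-u}$ for $u\in[0,1]$.

Put $\Lambda(s)=\min\{\ell,\ell^{-1/3}s^{2/3}\}$. At least $\Lambda(|\zeta|)/4-1$ indices $i$ have $a_i|\zeta|^{1/2}\ge e$. From $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ we obtain
$$|K(\zeta)|\le e^{12|\operatorname{Im}\sqrt\zeta|}\min\big\{1,\ C(1+|\zeta|)^{-2}e^{-\Lambda(|\zeta|)/2}\big\}.\tag{3}$$

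With $T_j=2^j\ell$, define
$$h(w)=\beta+\sum_{j\ge0}\alpha_jK(w/T_j),\qquad\alpha_j=\eta2^{-j}+AT_j^{-1/3},$$
where $\eta$ is chosen so that $h(0)=1/2$. For large $\ell$ we have $\eta\in[1/8,1/4]$. The series converges locally uniformly. Part (b) and the upper bound in (a) follow at once. For the lower bound in (a), keep $\beta$ and the first term with $T_j\ge t$, which has $T_j\le2(\ell+t)$.

For (c), summing geometric series gives $\sum_j\alpha_j(1+t/T_j)^{-2}\le C\omega(t)$. It therefore suffices to show, for every $T\ge\ell$ and with $z=|w|/\rho(t)$, that
$$|K((t+w)/T)|\le C(1+t/T)^{-2}e^{Cz^2}.\tag{4}$$
Put $s=\ell+t$ and $\Omega=\omega(t)/A$. Then $\Omega\ge\max\{s^{-1/3},1/\ell\}$ and $\rho(t)=\sqrt s/\Omega\le s^{5/6}$. We use the elementary bounds
$$|\operatorname{Im}\sqrt{t+w}|\le\sqrt{|w|},\qquad|\operatorname{Im}\sqrt{t+w}|\le|w|/\sqrt t.$$

If $t\le T$, then $\rho(t)\le s\le2T$. The left side of (4) is at most $e^{12\sqrt{2z}}$, and (4) follows.

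If $t>T$, then $s\le2t$. With $\Lambda=\Lambda(t/T)$ we have $1/(\Omega^2T)\le\min\{s^{2/3},\ell^2\}/T\le2\Lambda$. Therefore
$$12\big|\operatorname{Im}\sqrt{(t+w)/T}\big|\le\frac{12z\rho(t)}{\sqrt{tT}}\le24z\sqrt\Lambda\le\frac\Lambda4+576z^2.$$
When $|w|\le t/2$, we have $|t+w|\ge t/2$ and $\Lambda(|t+w|/T)\ge\Lambda/2$, so the second bound in (3) gives (4). When $|w|>t/2$, we have $z\ge s^{1/6}/4$. Then
$$\Lambda\le\min\{\ell,t^{2/3}/\ell\}\le s^{1/3}\le16z^2,\qquad(1+t/T)^2\le s^2\le Ce^{z^2},$$
so the first bound in (3) gives (4). □

### A.4 Building the hierarchy

**The level chain.** Number the levels $x=0,1,\dots$ from the deepest one upward. Level $x$ will have $n_x$ nodes and will be joined to level $x+1$ by a biregular bipartite graph with $W_x$ edges. Put $W_{-1}=0$ and $\pi_x=W_{x-1}+W_x+n_x$. On functions of the level, $Q=M-I$ acts by
$$(Qu)_x=\frac{W_x(u_{x+1}-u_x)-W_{x-1}(u_x-u_{x-1})}{\pi_x}.$$
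We call $(n_x,W_x)$ *row $x$*. For now its entries are positive reals.

Define polynomials $\phi_x$ by $\phi_0=1$ and $Q\phi(z)=z\phi(z)$. Then $\phi_x$ depends only on the rows below $x$, and
$$\phi_x(z)=\prod_{i=1}^x(1+z/\mu_{x,i}),$$
where $0<\mu_{x,1}<\dots<\mu_{x,x}$ are the eigenvalues of $-Q$ restricted to $\{0,\dots,x-1\}$.

Let $X_s$ be the continuous-time chain with generator $Q$, and let $\tau_x$ be its hitting time of $x$. From level $0$, $\tau_x$ is distributed as a sum of independent exponential variables with rates $\mu_{x,i}$ (Karlin & McGregor, 1959). Put
$$t_x=\mathbb E_0\tau_x=\sum_i\mu_{x,i}^{-1},\qquad\sigma_x^2=\sum_i\mu_{x,i}^{-2}\le t_x/\mu_{x,1}.$$

**The heat flow.** Let $y(t)=\int_0^th$ and $u_x(t)=\phi_x(\partial_t)y(t)$. Then $\partial_tu=Qu$. Define
$$f_x=u_x(0),\qquad g_x=u_x'(0)=\phi_x(\partial_t)h(0),\qquad D_x=f_{x+1}-f_x.$$
Both $f_x$ and $g_x$ depend only on the rows below $x$. The identity $Qf=g$ reads
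$$W_xD_x=W_{x-1}D_{x-1}+\pi_xg_x.\tag{5}$$

Write $\phi_x(z)=e^{t_xz}\sum_j\theta_{x,j}z^j$, so that Lemma 1 applies with $\sigma=\sigma_x$. By Lemma 3(b), $y$ has exponential type zero. It is therefore a contour integral $\oint e^{tz}\hat y(z)\,dz$ over a circle, and
$$u_x(t)=\sum_j\theta_{x,j}\,y^{(j)}(t+t_x),\qquad g_x=\sum_j\theta_{x,j}\,h^{(j)}(t_x).\tag{6}$$

Put $\delta=\varepsilon/5<1/10$, and let $\nu$ be the least integer with $2^{-\nu}\le\delta/2$.

**Lemma 4.** *If $A$ is large enough, the rows can be chosen so that for all $x\ge0$,*
$$|f_x-x|\le\delta,\qquad|g_x-h(t_x)|\le h(t_x)/5.\tag{7}$$
*They are realized by a simple graph of degree at most $720/\varepsilon$, and each $n_x$ is a power of two.*

*Proof.* We have $f_0=0$ and $g_0=h(0)=1/2$. Take $n_0=W_0=2^{2\nu+8}$, so that $f_1=1$ by (5).

Now let $x\ge1$. Suppose the rows below $x$ are chosen, the first bound in (7) holds up to $x$, and the second holds below $x$. In particular, $D_j\in[0.8,1.2]$ for $j<x$.

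*The drift at $x$.* Let $\underline g=\min_{j<x}g_j$. Since $t_j$ increases and $\omega$ decreases, $c\,\omega(t_x)\le\underline g\le0.6$. Put $\psi=e^{-\underline gf/4}$. The inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ gives
$$(Q\psi)_j\le\big(-\underline g^2/4+1.44\,\underline g^2/16\big)\psi_j\le-\underline g^2\psi_j/8\qquad(j<x).$$
This remains true when $\psi_x$ is replaced by $0$. Pairing with the positive principal eigenvector of the restricted operator gives
$$\mu_{x,1}\ge\underline g^2/8\ge c\,\omega(t_x)^2.\tag{8}$$
Hence $\sigma_x\le C\rho(t_x)/A$.

Lemma 3(c) and Cauchy's estimate at radius $\rho(t)\sqrt j$ give $|h^{(j)}(t)|\le\omega(t)(C\sqrt j/\rho(t))^j$ for $j\ge1$. By (6) and Lemma 1,
$$|g_x-h(t_x)|\le\omega(t_x)\sum_{j\ge2}(C/A)^j\le h(t_x)/5,$$
once $A$ exceeds an absolute constant. In particular, $0<g_x\le0.6$.

*Row $x$.* Put
$$n_x=2^{\lfloor\log_2W_{x-1}\rfloor-\nu-1},\qquad Z=W_{x-1}(D_{x-1}+g_x)+n_xg_x.$$
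Equation (5) becomes $D_x=g_x+Z/W_x$. The choice
$$W^*=\frac Z{x+1-f_x-g_x}$$
would give $f_{x+1}=x+1$ exactly. Here $Z/W_{x-1}\in[0.8,2.4]$ and the denominator lies in $[0.3,1.1]$.

Let $W_x$ be $W^*$ rounded down to $\nu+1$ significant binary digits. Then $1\le W^*/W_x\le1+2^{-\nu}$. It follows that $W_x/W_{x-1}\in[1/2,8]$ and
$$0\le f_{x+1}-(x+1)=Z/W_x-Z/W^*\le1.1\cdot2^{-\nu}\le\delta.$$
This completes the induction.

*Realization.* By (5), $W_xD_x$ increases with $x$. So $W_x\ge W_0/1.2$ and $n_x\ge2^{\nu+6}$. Both $W_{x-1}$ and $W_x\ge W_{x-1}/2$ have at most $\nu+1$ significant digits, so both are multiples of $n_x$. Also $W_{x-1}/n_x<2^{\nu+2}$ and $W_x/n_x<2^{\nu+5}\le n_{x+1}$.

For $0\le i<W_x$, join node $\lfloor in_x/W_x\rfloor$ of level $x$ to node $i\bmod n_{x+1}$ of level $x+1$. These bipartite graphs are simple and biregular. Every degree is at most $36\cdot2^\nu\le720/\varepsilon$. □

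Now let $H\le\ell^{5/4}m^{3/4}$. Dynkin's formula gives
$$f_H=\mathbb E_0\int_0^{\tau_H}g_{X_s}\,ds\ge c\beta t_H,$$
and (8) gives $\mu_{H,1}\ge c\beta^2$. We fix $A$ so large that Lemma 4 holds and these two bounds imply
$$t_H\le(\ell m)^{3/2},\qquad\mu_{H,1}\ge2\ell^{-1/2}m^{-3/2}\ge\frac2{\ell m},\qquad\sigma_H^2\le\ell^2m^3.\tag{9}$$

**Lemma 5.** *Levels $0,\dots,H$ contain at most $e^{C\ell}$ nodes.*

*Proof.* For $x\ge1$ we have $\pi_x\le10W_{x-1}$, so (5) gives $W_xD_x\le(1+13g_x)W_{x-1}D_{x-1}$. It therefore suffices to show $\sum_{x\le H}g_x\le C\ell$.

The levels $x\le H$ with $T_j\le\ell+t_x<2T_j$, if there are any, form an interval $[a,a+N]$. On this interval, (7) and Lemma 3(c) give
$$g_x\le\bar g:=C(\beta+2^{-j}+T_j^{-1/3}).$$
Let $\psi=(f-f_a)_+^2$. Then $(Q\psi)_x=0$ for $x<a$. For $a\le x<a+N$, comparison with $(f-f_a)^2$ gives
$$(Q\psi)_x\le2(f_x-f_a)g_x+1.44\le2.4N\bar g+1.44.$$
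Since $\mathbb E_a\tau_{a+N}=t_{a+N}-t_a\le T_j$, Dynkin's formula yields $(0.8N)^2\le(2.4N\bar g+1.44)T_j$. Thus $N\le C(\bar gT_j+\sqrt{T_j})$, and the interval contributes at most
$$(N+1)\bar g\le C(1+\bar g^2T_j)\le C\big(1+\beta^2T_j+2^{-j}\ell+T_j^{1/3}\big).$$
By (9), only scales $T_j\le2(\ell m)^{3/2}$ occur. Since $\beta^2(\ell m)^{3/2}=A^2\ell$ and $m\le\ell$, the sum over $j$ is at most $C\ell$. □

### A.5 Building the filter

Let $e_x$ be the indicator of level $x$.

**Lemma 6.** *Take levels $0,\dots,H$ as above, possibly with further levels attached biregularly on top. There is a polynomial $q$ with $\|q\|_1\le\ell^Ce^{Cm}$ such that $|(q(M)e_H)_x-x|\le3\delta$ for $0\le x\le H$.*

*Proof.* Since $\partial_tu=Qu$ below level $H$, the process $u_{X_s}(-s)$ stopped at $\tau_H$ is a martingale. Each $|u_x(-s)|$ grows at most like $e^{O(\sqrt s)}$, and $\tau_H$ has an exponential tail. Dominated convergence gives
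$$f_x=\mathbb E_xF(\tau_H)\quad(x\le H),\qquad\text{where }F(s)=u_H(-s).$$

*The size of $F$.* For real $t$, Lemma 3(b) gives
$$|y(t+w)|\le(|t|+|w|)\exp\big(12\sqrt{(-t)_+/\ell}+12\sqrt{|w|/\ell}\big).$$
In (6), bound $y^{(j)}(t_H-s)$ for $j\ge1$ by Cauchy's estimate at radius $R_j=e^3\ell m^{3/2}\sqrt j$. Lemma 1 and (9) give $|\theta_{H,j}|\,j!\,R_j^{-j}\le e^{-5j/2}$. Also $12\sqrt{R_j/\ell}\le j+Cm$ by Young's inequality. Summing over $j$,
$$|F(s)|\le(|s-t_H|+\ell^3)\exp\big(Cm+12\sqrt{(s-t_H)_+/\ell}\big).$$
Put $\lambda=1/(\ell m)$. Using $12\sqrt{a/\ell}\le\lambda a/4+144m$ and $t_H\le\ell^3$, we obtain
$$|F(s)|\le Se^{\lambda(s-t_H)_+/2},\qquad S=\ell^3e^{Cm}.$$

*Truncation.* By (9), $\lambda\le\mu_{H,1}/2$. A walk from level $0$ passes through $x$ before it reaches $H$, so
$$\mathbb E_xe^{\lambda\tau_H}\le\prod_i(1-\lambda/\mu_{H,i})^{-1}\le e^{\lambda t_H+\lambda^2\sigma_H^2}\le e^{\lambda t_H+m}.$$
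Let $a=2\ell m\,(m+\log(S/\delta))$ and $F_0=F\cdot\mathbf 1_{[0,t_H+a]}$. Then
$$|f_x-\mathbb E_xF_0(\tau_H)|\le Se^{m-\lambda a/2}=\delta.$$

*Discrete time.* The chain $X$ takes steps of $M$ at the times of a unit-rate Poisson process. Let $\hat\tau$ be the number of steps it takes to hit $H$. Given $\hat\tau=k$, the time $\tau_H$ is a Gamma$(k)$ variable $\Gamma_k$, with $\Gamma_0=0$. Hence
$$\mathbb E_xF_0(\tau_H)=\sum_{k\ge0}\xi_k\Pr\nolimits_x(\hat\tau=k),\qquad\xi_k=\mathbb EF_0(\Gamma_k).$$
The Gamma densities for $k\ge1$ sum to $1$, so
$$\sum_k|\xi_k|\le|F(0)|+\int|F_0|\le(1+t_H+a)\,S^2e^m/\delta\le\ell^Ce^{Cm}.$$

Let $\varrho_j$ be the probability that the discrete level chain first returns to $H$ at step $j\ge1$. The renewal identity gives
$$\Pr\nolimits_x(\hat\tau=k)=\Big(\Big[M^k-\sum_{j=1}^k\varrho_jM^{k-j}\Big]e_H\Big)_x.$$
The polynomial in brackets has coefficient norm at most $2$. Truncate the absolutely convergent sum over $k$ with error at most $\delta$. Together with (7), this gives the required $q$. □

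*Proof of Theorem 3.* (i) Keep levels $0,\dots,H$ and orient the edges upward. Then $\mathbf 1_{\mathcal R}=e_H$, and level $x$ has depth $H-x$. Lemmas 4 and 5 give the bounds on degree and size. By Lemma 6, $H\mathbf 1-q(M)\mathbf 1_{\mathcal R}$ is within $3\delta\le\varepsilon$ of depth.

(ii) Take $\ell=m=\lceil\sqrt H\rceil$. By Lemma 5 there is an integer $s\le C\ell$ with $n_x\le2^s$ for all $x\le H$. Keep levels $0,\dots,H'$, where $H'=H-s\ge1$ for large $H$. Since $n_{H'}$ is a power of two, we can attach a complete binary tree whose leaves are level $H'$. Above it, attach a path that brings the height to $H$. The result has one root and degree at most $720/\varepsilon$.

In the level chain,
$$Me_x=M(x-1,x)\,e_{x-1}+M(x,x)\,e_x+M(x+1,x)\,e_{x+1},$$
where $M(x-1,x)\ge1/(\Delta+1)$ and the last term is absent for $x=H$. Solving downward from the root gives $e_x=p_x(M)e_H$ with $\|p_x\|_1\le(3\Delta+3)^s$ for $H'\le x\le H$.

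Apply Lemma 6 at level $H'$. The function $q(M)e_{H'}$ is constant on levels, bounded by $\|q\|_1$, and within $3\delta$ of $x$ on each level $x\le H'$. On each of the $s$ higher levels, correct it exactly by adding a multiple of $e_x$ with coefficient at most $H+\|q\|_1$ in modulus. The norm $\|\cdot\|_1$ is submultiplicative, so the resulting filter of $e_H=\mathbf 1_{\mathcal R}$ has norm at most
$$(s+1)(H+\|q\|_1)(3\Delta+3)^s\le e^{C\sqrt H}.$$
Subtracting its output from $H\mathbf 1$ approximates depth within $\varepsilon$. □
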